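# How Slowly Can the Innovations Mix? Sharp Detection Exponents for Structural Changes in Multivariate Volatility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Wu, Xiao and Zhang (2026) test the constancy of $\Sigma_t$ in the model $u_t=\Sigma_t^{1/2}\varepsilon_t$ without moment conditions, assuming geometric $\beta$-mixing. We determine how far that dependence condition can be relaxed. The dimension is fixed, $\Sigma_t$ is bounded above and below, and the innovations are stationary and uniformly nondegenerate, with $\beta(\ell)\le K\{\log(e\ell)\}^{-\gamma}$. The alternatives contain two stretches, each a fixed fraction of the sample, on which volatility is nearly constant at different values. The minimax separation has order $T^{-1/2}$ if and only if $\gamma>1/2$. For $0<\gamma\le1/2$ it equals $T^{-1/2}\exp\{(\log T)^{1/2-\gamma+o(1)}\}$. The lower bound holds for a known stochastic volatility law with all moments finite. The upper bounds need no moments, densities or long-run variance, and are attained by clipping partial sums of bounded scores at every dyadic scale.

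**JEL Codes**: C12, C14, C22.

**Keywords**: Structural change; Multivariate volatility; Absolute regularity; Minimax lower bound; Heavy tails.

## 1 Introduction

Persistent stationary fluctuations in volatility are easily confused with changes in its level (Mikosch and Stărică, 2004). A test of volatility constancy must therefore restrict serial dependence, and it matters how strong the restriction has to be.

Aue et al. (2009) develop CUSUM tests for covariance matrices under moment and short-memory conditions. Vogel and Wendler (2015) and Dehling, Fried and Wendler (2015) give robust change-point tests for short-memory series. Wu, Wu, Xiao and Zhang (2026), henceforth WWXZ, avoid moment conditions in the multivariate volatility model by using quantile scores. Under geometric $\beta$-mixing and density conditions, their test detects smooth changes and sharp transitions of size $T^{-1/2}h^{-1/4}$, where $h$ is a bandwidth. Their recommended choice gives $T^{-9/20}$.

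These procedures add scores over time, which suggests that the natural limit is summability of the mixing coefficients. Beyond it, the central limit theorem can fail even for bounded variables (see Bradley, 2007). When $\beta(\ell)\lesssim\ell^{-b}$ with $b<1$, the bounds of Deb and Mukherjee (2024) give the rate $T^{-b/(1+b)}$ for empirical averages.

This paper shows that the limit for testing lies much further out. Suppose $\beta(\ell)\lesssim(\log\ell)^{-\gamma}$, and let $\rho_T^*$ be the smallest uniformly detectable difference in volatility between two nearly stable stretches of length proportional to $T$. In fixed dimension, with bounded volatility matrices and nondegenerate innovations, we prove

$$
\rho_T^*\asymp T^{-1/2}\quad(\gamma>\tfrac12),\qquad
\rho_T^*=T^{-1/2}\exp\{(\log T)^{1/2-\gamma+o(1)}\}\quad(0<\gamma\le\tfrac12).
$$

Thus changes smaller than $T^{-9/20}$ remain detectable at every logarithmic mixing rate, but no test keeps the parametric rate once $\gamma\le1/2$.

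Several ingredients are borrowed. The estimator combines the clipping of Huber (1964) with recursive aggregation, as in the remedian of Rousseeuw and Bassett (1990). Vogel and Wendler (2015) point out that any equivariant location measure can serve in a shift test. Dyadic variance recursions appear in Ibragimov (1975) under $\rho$-mixing, a condition that $\beta$-mixing does not imply. Our lower bound uses the spectral theory of Ibragimov and Solev (1969) and Ibragimov and Rozanov (1978). The main new steps are a variance inequality that uses a single mixing coefficient for many scales at once, and a proof that few observations are ever clipped.

Section 2 describes the model and the test, Section 3 states the results, and Section 4 concludes. The Appendix contains all proofs.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm and $\chi_\lambda(x)=\max\{-\lambda,\min(x,\lambda)\}$. Total variation distance is the largest difference between the probabilities of an event. The coefficient $\beta(\ell)$ is the total variation distance between the joint law of $(\varepsilon_t)_{t\le0}$ and $(\varepsilon_t)_{t\ge\ell}$ and the product of their laws.

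## 2 The Model and The Test

### 2.1 Model Specification and Hypotheses

Fix $d\ge1$ and $K\ge2$, and let $\mathcal S$ be the set of symmetric $d\times d$ matrices with eigenvalues in $[1/K,K]$. We observe

$$
u_t=A_t\varepsilon_t,\qquad A_t=\Sigma_t^{1/2}\in\mathcal S,\qquad t=1,\dots,T,
$$

where $A_t$ is deterministic. The null hypothesis $\mathbb H_0$ is that $A_t$ does not depend on $t$.

Divide the sample into $J\ge2$ windows $\{t:(j-1)T/J<t\le jT/J\}$. The alternative $\mathbb H_A(\rho)$ states that there are two windows and matrices $B_1,B_2\in\mathcal S$ such that

$$
\Delta:=\|B_1-B_2\|\ge\rho,\qquad \|A_t-B_i\|\le c_0\Delta\ \text{ on the $i$th of these windows}.
$$

The constant $c_0>0$ depends only on $d$ and $K$ and is specified after Lemma 1. The locations of the two windows are unknown, and the path may move freely in $\mathcal S$ elsewhere.

### 2.2 The Nested Clipping Test

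Let $N=2^n$. A dyadic interval $I\subset\{1,\dots,N\}$ has *level* $k$ if it has $2^k$ elements. Its left and right halves $I'$ and $I''$ are its *children*. Given $y\in\mathbb R^N$ and positive thresholds $\lambda=(\lambda_1,\dots,\lambda_n)$, define

$$
S_{\{t\}}=y_t,\qquad S_I=\chi_{\lambda_k}(S_{I'}+S_{I''})\quad\text{for $I$ of level }k\ge1. \tag{1}
$$

Write $S(y)=S_{\{1,\dots,N\}}$ and

$$
\widehat\theta_\lambda(y)=\inf\{\theta:S(y_1-\theta,\dots,y_N-\theta)\le0\}.
$$

This estimator is translation equivariant and nondecreasing in each $y_t$. Consequently,

$$
|\widehat\theta_\lambda(y)-\widehat\theta_\lambda(y^*)|\le\max_t|y_t-y_t^*|. \tag{2}
$$

The scores are bounded versions of the cross-products. Let $\mathcal F$ consist of the $[0,1]$-valued functions

$$
f(x)=\frac12+\frac{x_ix_j}{2K(1+x^\top Qx)},\qquad1\le j\le i\le d,
$$

where $Q$ ranges over a finite net of $\mathcal S$ whose mesh depends only on $d$ and $K$.

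Choose an integer $M$, and let $N$ be the largest power of two with $2MN\le\lfloor T/J\rfloor$. In each window, mark $2M$ consecutive blocks of length $N$ and keep the odd-numbered ones. Apply $\widehat\theta_\lambda$ to the values $f(u_t)$ in each retained block. Let $\widehat F_{j,f,\lambda}$ be the empirical distribution function of the $M$ estimates from window $j$. For a finite set $\Lambda$ of threshold sequences, reject $\mathbb H_0$ when

$$
\widehat D_T:=\max_{f\in\mathcal F,\ \lambda\in\Lambda}\ \max_{j,j'}\ \sup_x\big|\widehat F_{j,f,\lambda}(x)-\widehat F_{j',f,\lambda}(x)\big|>\frac12 .
$$

We use either a single threshold sequence or a full grid:

$$
\Lambda_{\rm fix}=\big\{(k^a2^{(k_0+k)/2})_{k\le n}\big\},\qquad
\Lambda_{\rm grid}=\{i/N:1\le i\le N^3\}^n .
$$

Here $a$ and $k_0$ are constants. The grid requires no knowledge of the mixing rate.

## 3 Asymptotic Theory

### 3.1 Behavior under the Null

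**Assumption 1.** The process $\{\varepsilon_t\}$ is strictly stationary, and $\beta(\ell)\le K\{\log(e\ell)\}^{-\gamma}$ for all $\ell\ge1$, where $\gamma>0$.

**Assumption 2.** For every unit vector $v$, $\Pr(|v^\top\varepsilon_t|\ge1/K,\ \|\varepsilon_t\|\le K)\ge1/K$.

Let $\mathcal P_\gamma$ be the class of laws satisfying both assumptions. Assumption 1 replaces the geometric decay in WWXZ. Assumption 2 holds for some $K$ whenever $\varepsilon_t$ is not confined to a proper subspace, and it places no restriction on the tails.

**Theorem 1.** *Under $\mathbb H_0$, for every strictly stationary innovation process,*

$$
\Pr(\widehat D_T>1/2)\le2J|\mathcal F||\Lambda|e^{-M/32}+4J\beta(N).
$$

For fixed $J$, asymptotic level control therefore needs only $\beta(\ell)\to0$. It suffices to take $M$ to be a large constant for $\Lambda_{\rm fix}$, and a large multiple of $\log^2T$ for $\Lambda_{\rm grid}$.

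### 3.2 Asymptotic Power

**Theorem 2.** *Let $\alpha\in(0,1)$. For all sufficiently large $N$, the test has power at least $1-\alpha$, uniformly over $\mathcal P_\gamma$ and $\mathbb H_A(\rho)$, in each of the following cases.*

*(a) $\gamma>1/2$, $\Lambda=\Lambda_{\rm fix}$ with suitable $a$ and $k_0$, and $\rho\ge CN^{-1/2}$.*

*(b) $0<\gamma\le1/2$, $\Lambda=\Lambda_{\rm grid}$, and $\rho\ge CN^{-1/2}\exp\{C(\log N)^{1/2-\gamma+\epsilon}\}$, where $\epsilon>0$ is arbitrary.*

*The constants and the required size of $N$ depend only on $d,K,\gamma,\alpha$ and, in (b), on $\epsilon$.*

The proof has two main steps. Over the levels $m<k\le2m$, the relevant mixing coefficients have order $m^{-\gamma}$. Bounding the covariance of the two children separately at each level costs $m^{1-\gamma}$, which would require $\gamma>1$ in part (a). We instead cut the series at one random time and treat all $m$ levels together. A martingale argument reduces the cost to about $m^{1/2-\gamma}$. The second step shows that, for every $\gamma>0$, only a small fraction of the observations lies in any clipped interval. A change in the mean score therefore survives the recursion.

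The next result covers smooth changes and sharp transitions, the two shapes considered by WWXZ.

**Corollary 1.** *Use $\Lambda_{\rm grid}$, $J=\lceil\log\log T\rceil$ and $M=\lceil\log^3T\rceil$. For every $\gamma>0$ and every law in $\mathcal P_\gamma$, the rejection probability tends to zero under $\mathbb H_0$. It tends to one when*

$$
A_t=A_0+\zeta_T\Pi_T(t/T)\in\mathcal S,\qquad \zeta_T\ge T^{-1/2+\epsilon}\ \text{ for some }\epsilon>0,
$$

*provided that $\Pi_T$ converges uniformly near two points $r_1,r_2\in(0,1)$ to a function $\Pi$ that is continuous at both and has $\Pi(r_1)\ne\Pi(r_2)$.*

**Remark 1.** Stationarity of the whole process $\{\varepsilon_t\}$ is essential. Take i.i.d. standard normal vectors and, with probability $p_T=\{\log(eT)\}^{-\gamma}/3$, double all those in the second half of the sample. This array has mixing coefficients at most $3p_T$, and the quantiles of $u_{1t}^2$ change by order $p_T$. Yet its law is within $p_T\to0$ of the i.i.d. law in total variation. So a change in marginal quantiles alone can be undetectable even at logarithmic size.

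### 3.3 Lower Bound and Minimax Rates

**Theorem 3.** *There is $K_0(d)$ with the following property. If $K\ge K_0(d)$ and $0<\gamma\le1/2$, then $\mathcal P_\gamma$ contains a martingale difference law with all moments finite such that, for every real function $\Pi$ of bounded variation on $[0,1]$, the sample laws under*

$$
A_t=I_d\qquad\text{and}\qquad A_t=\exp\{\zeta\Pi(t/T)\}I_d
$$

*are within $C_\Pi|\zeta|\sqrt T/L_T$ in total variation. Here $\log L_T\asymp(\log T)^{1/2-\gamma}$ if $\gamma<1/2$, and $\log L_T\asymp\log\log T$ if $\gamma=1/2$.*

The bound applies even when the innovation law and the shape of the change are known. We do not impose the density conditions in Assumption 3 of WWXZ, and we do not claim that this example satisfies them.

Fix $J\ge2$ and $\alpha\in(0,1)$. Let $\rho_T^*$ be the infimum of those $\rho$ for which some test of $\mathbb H_0$ against $\mathbb H_A(\rho)$ has worst-case error probabilities, over $\mathcal P_\gamma$, that sum to at most $\alpha$.

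**Theorem 4.** *Let $K\ge K_0(d)$. If $\gamma>1/2$, then $\rho_T^*\asymp T^{-1/2}$. If $0<\gamma\le1/2$, then $\sqrt T\rho_T^*\to\infty$ and*

$$
\log(\sqrt T\rho_T^*)=(\log T)^{1/2-\gamma+o(1)}.
$$

## 4 Conclusion

For the testing problem studied here, geometric mixing can be weakened to $\beta(\ell)\lesssim(\log\ell)^{-\gamma}$ with no loss of rate exactly when $\gamma>1/2$. For smaller $\gamma$ the loss is subpolynomial, and Theorem 4 gives its exponent. The tests are devices for attaining these rates. They are conservative, their constants are not optimized, and the grid is too large for routine use. A practical calibration and the removal of the $o(1)$ term remain open.

## Appendix: Proofs

### A.1 The Scores

**Lemma 1.** *If the net is fine enough, there are $c_1,C_1>0$, depending only on $d$ and $K$, such that under Assumption 2, for all $B_1,B_2\in\mathcal S$ with $\Delta=\|B_1-B_2\|$,*

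$$
\max_{f\in\mathcal F}\sup_z|f(B_1z)-f(B_2z)|\le C_1\Delta,\qquad
\max_{f\in\mathcal F}|Ef(B_1\varepsilon_t)-Ef(B_2\varepsilon_t)|\ge c_1\Delta .
$$

We set $c_0=c_1/(10C_1)$.

*Proof.* Put $\varphi_Q(x)=xx^\top/(1+x^\top Qx)$. For $Q,Q^*\in\mathcal S$, differentiation gives

$$
\|x\|\,\|\nabla\varphi_Q(x)\|\le C,\qquad \|x\|\,\|\nabla(\varphi_Q-\varphi_{Q^*})(x)\|\le C\|Q-Q^*\|.
$$

Every point $x$ between $B_1z$ and $B_2z$ satisfies $\|(B_2-B_1)z\|\le K\Delta\|x\|$. Integration along this segment proves the first claim. It also shows that replacing $Q$ by $Q^*$ changes $\varphi_Q(B_2z)-\varphi_Q(B_1z)$ by at most $C\|Q-Q^*\|\Delta$. Hence it suffices to prove the second claim with $Q=B_1^{-1}$.

We use a convexity calculation familiar from scatter estimation (Wiesel, 2012). Let

$$
H=\log(B_1^{-1/2}B_2B_1^{-1/2}),\qquad w_r=e^{rH}B_1^{1/2}\varepsilon_t,\qquad \psi(r)=\frac{w_r^\top Hw_r}{1+\|w_r\|^2}.
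$$

Then $\|H\|\asymp\Delta$, and the Cauchy–Schwarz inequality gives $\psi'(r)\ge2\|Hw_r\|^2/(1+\|w_r\|^2)^2$. Apply Assumption 2 to a top right singular vector of $He^{rH}B_1^{1/2}$. This gives $E\psi'(r)\ge c\Delta^2$ on $[0,1]$. Since

$$
\psi(1)-\psi(0)=\operatorname{tr}\big[B_1^{-1/2}HB_1^{-1/2}\{\varphi_Q(B_2\varepsilon_t)-\varphi_Q(B_1\varepsilon_t)\}\big],
$$

some entry of the expected difference has absolute value at least $c'\Delta$. ∎

### A.2 Conventions

Fix an integer $p\ge2$ such that $a:=\gamma/(2p)\le1/4$. If $\gamma>1/2$, require also $2a<\gamma-1/2$. Let $k_0$ be a sufficiently large power of two, and let $n>k_0$. In Sections A.2–A.5, constants $C$ depend only on $K,\gamma,p$, and not on $k_0$ or $n$.

Given $g_k\in[0,1/10]$, with $g_k=0$ for $k\le k_0$, put

$$
\sigma_0=2^{k_0/2},\qquad\sigma_k^2=\frac{2\sigma_{k-1}^2}{1-g_k},\qquad\lambda_k=\max(k,1)^a\sigma_k .
$$

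Then $\sqrt2\le\sigma_k/\sigma_{k-1}\le3/2$ and $\lambda_{k-i}\le2^{-i/2}\lambda_k$, while $2^{-k}\lambda_k$ is nonincreasing. The choice $g\equiv0$ gives $\Lambda_{\rm fix}$.

Let $y_t$ be a fixed function of $\varepsilon_t$ with $|y_t|\le1$. At level $k$ we have $|S_I|\le\lambda_k$. For $k\le k_0$ we also have $|S_I|\le2^k\le\sigma_k$.

For $I$ of level $k$ and $1\le i\le k$, the *zone* $Z_i(I)$ is the union of the two intervals of level $k-i$ adjacent to the midpoint of $I$. It occupies a fraction $2^{1-i}$ of $I$. Let $S^{(i)}_{I'}$ and $S^{(i)}_{I''}$ be the children's values after the data in this zone are replaced by zeros. Clipping is 1-Lipschitz, so

$$
|S_{I'}^{(i)}-S_{I'}|\le\lambda_{k-i},\qquad|S_{I''}^{(i)}-S_{I''}|\le\lambda_{k-i}. \tag{3}
$$

Let $\widetilde S_I$ be computed from an independent copy of the process. Put

$$
X_I=(S_I-\widetilde S_I)/\sigma_k,\qquad v_k=EX_I^2,
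$$

and define $X^{(i)}_{I'}$ and $X^{(i)}_{I''}$ in the same way. These variables are symmetric. Moreover $v_{k_0}\le2$, $|X_I|\le2k^a$ for $k\ge1$, and

$$
X_I^2\le(1-g_k)(X_{I'}+X_{I''})^2/2. \tag{4}
$$

Use (3) with $i=\lfloor k/2\rfloor$, and decouple both copies across the zone. The cost in total variation is at most $2\beta(2^{\lfloor k/2\rfloor})\le Ck^{-\gamma}$. Hence, for $k>k_0$ and nonnegative integers $j,l$ with $j+l\le2p$,

$$
|EX_{I'}^jX_{I''}^l-EX_{I'}^j\,EX_{I''}^l|\le Ck^{(j+l)a-\gamma}. \tag{5}
$$

### A.3 A Variance Inequality across Scales

**Lemma 2.** *Let $m\in\{k_0,2k_0,4k_0,\dots\}$, $m<n'\le\min(2m,n)$ and $G=\sum_{m<k\le n'}g_k$. Then*

$$
v_{n'}-v_m+\sum_{m<k\le n'}g_kv_{k-1}\le Cm^{2a-\gamma}\big(\sqrt m\log^3m+G\big). \tag{6}
$$

*Proof.* Sums over $k$ run through $(m,n']$. Put $R=m^a$, $b=m^{-\gamma}$ and $i_*=\log_2m$. For $I$ of level $k$, define

$$
D_I=X_I^2-(1-g_k)\frac{X_{I'}^2+X_{I''}^2}{2},\qquad P_I=(1-g_k)X_{I'}X_{I''}.
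$$

By (4), $D_I\le P_I$. Define $P_I^{(i)}$ using $X^{(i)}_{I'}$ and $X^{(i)}_{I''}$. Then $P_I^{(1)}=0$, and (3) gives

$$
|P_I^{(i)}-P_I|\le CR^22^{-i/2}. \tag{7}
$$

Draw $t$ uniformly from $\{1,\dots,N\}$, independently of the data, and let $I_k$ be the interval of level $k$ that contains it. Set

$$
\Phi=\sum_k\sum_{i=2}^{i_*}2^{i-1}\mathbb I\{t\in Z_i(I_k)\}\big(P_{I_k}^{(i)}-P_{I_k}^{(i-1)}\big),
\qquad V=\Phi-\sum_k(P_{I_k}-D_{I_k}).
$$

Thus $V\le\Phi$. We show that $\Phi$ is nearly symmetric, that $EV$ is close to the left side of (6), and that $V$ has a light upper tail.

*Step 1: symmetry.* Fix $t$. Every zone that contributes to $\Phi$ contains $I_{m/2}$, and $Z_i(I)\subset Z_{i-1}(I)$. So every product in $\Phi$ has one factor determined by the data to the left of $I_{m/2}$ and one determined by the data to its right.

If the two sides were independent, exchanging the two copies of the process on the right would preserve the law and turn $\Phi$ into $-\Phi$. The actual law is within $2\beta(2^{m/2})\le Cb$ of that law. Therefore, for every $x>0$,

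$$
E\chi_x(V)\le E\chi_x(\Phi)\le Cxb. \tag{8}
$$

*Step 2: the mean.* Averaging over $t$ gives $E\Phi=\sum_kEP_{I_k}^{(i_*)}$. By (7), the variable $P_I^{(m/2)}-P_I^{(i_*)}$ is bounded by $CR^2m^{-1/2}$. It has mean zero after decoupling across $Z_{m/2}(I)$. Hence

$$
|E(P_I-P_I^{(i_*)})|\le CR^2(m^{-1/2}b+2^{-m/4}).
$$

Summing over $k$, we obtain

$$
\Big|EV-\sum_kED_{I_k}\Big|\le CR^2\sqrt m\,b. \tag{9}
$$

The sum $\sum_kED_{I_k}$ is the left side of (6).

*Step 3: the tail.* Condition on the data, and write $E_t$ for expectation over $t$. We have

$$
\Phi-\sum_kP^{(i_*)}_{I_k}=\sum_{i=2}^{i_*}\sum_k\xi_{i,k},\qquad
\xi_{i,k}=\big(2^{i-1}\mathbb I\{t\in Z_i(I_k)\}-1\big)\big(P^{(i)}_{I_k}-P^{(i-1)}_{I_k}\big).
$$

The variable $\xi_{i,k}$ is determined by $I_{k-i}$. By (7),

$$
E_t(\xi_{i,k}\mid I_k)=0,\qquad E_t(\xi_{i,k}^2\mid I_k)\le CR^4,\qquad|\xi_{i,k}|\le CR^2\sqrt m .
$$

For fixed $i$, these are martingale differences as $k$ decreases through a residue class modulo $i$. Telescoping also gives

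$$
\sum_kD_{I_k}=X_{I_{n'}}^2-X_{I_m}^2+\sum_k\{X_{I_{k-1}}^2-E_t(X_{I_{k-1}}^2\mid I_k)\}+\sum_kg_kE_t(X_{I_{k-1}}^2\mid I_k).
$$

The first sum on the right is a martingale with increments bounded by $CR^2$, and the other terms total at most $CR^2(1+G)$. Finally, $\sum_k|P_{I_k}-P_{I_k}^{(i_*)}|\le CR^2\sqrt m$.

It follows that $V$ is at most $CR^2(\sqrt m+G)$ plus a sum of at most $i_*^2$ martingales. Let $w$ be a large constant multiple of $R^2\sqrt m$. Since $e^z\le1+z+z^2$ for $|z|\le1$, each of these martingales $U$ satisfies $E_te^{U/w}\le e$. By Jensen's inequality, their sum satisfies the same bound with $i_*^2w$ in place of $w$. With

$$
x=CR^2(\sqrt m+G)+\gamma i_*^2w\log m,
$$

we get $E(V-x)_+\le e\,i_*^2wb$. Now $V\le\chi_x(V)+(V-x)_+$, so (8) gives $EV\le Cxb$. Together with (9), this proves (6). ∎

### A.4 Choice of Centers and Thresholds

**Lemma 3.** *Let $Y_t^1$ and $Y_t^2$ be fixed $[0,1]$-valued functions of $\varepsilon_t$. There are $\theta_1,\theta_2\in[0,1]$ and a common sequence $g$ such that, for each of $y=Y^1-\theta_1$ and $y=Y^2-\theta_2$,*

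$$
ES(y)=0,\qquad ES(y)^2\le4\sigma_n^2,\qquad E|S_I|^{2p}\le C\sigma_k^{2p}\ \text{ at every level }k\le n .
$$

*If $\gamma>1/2$, then $g\equiv0$. Otherwise $\sum_{k\le n}g_k\le Cn^{1/2-\gamma+3a}$.*

*Proof.* For trial values $(\theta_1,\theta_2)$, let $\bar v_k$ be the sum of the two values of $v_k$. For $k>k_0$, define recursively

$$
g_k=\tfrac1{10}\min\{1,(\bar v_{k-1}-5)_+\}.
$$

Both expectations $ES(Y^i-\theta_i)$ are continuous on $[0,1]^2$. The $i$th is nonnegative when $\theta_i=0$ and nonpositive when $\theta_i=1$. By the Poincaré–Miranda theorem they have a common zero, which we fix.

*Second moments.* For large $k_0$, (4) and (5) give $\bar v_k\le(1-g_k)(\bar v_{k-1}+1/2)$. We have $\bar v_{k_0}\le4$, and $g_k=1/10$ when $\bar v_{k-1}\ge6$. By induction $\bar v_k\le7$, so $\operatorname{Var}S_I\le4\sigma_k^2$.

*Growth.* Add (6) for the two sequences and use $g_k\bar v_{k-1}\ge5g_k$. Because $2a<\gamma$, the term in $G$ on the right is absorbed when $k_0$ is large. Summing over $m=k_0,2k_0,\dots$ gives, for $k_0<n'\le n$,

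$$
\bar v_{n'}+\sum_{k\le n'}g_k\le4+C\sum_{m=2^jk_0<n'}m^{1/2-\gamma+2a}\log^3m .
$$

If $\gamma>1/2$, the right side is at most $5$ for large $k_0$, so $g\equiv0$. Otherwise it is at most $Cn^{1/2-\gamma+3a}$.

*Means.* Let $\mu_k=ES_I$ at level $k$. By (1) and the variance bound,

$$
|\mu_k-\chi_{\lambda_k}(2\mu_{k-1})|\le4\sigma_{k-1}.
$$

Suppose $k>k_0$ and $|\mu_k|\le8\sigma_k$. Then $|\chi_{\lambda_k}(2\mu_{k-1})|\le16\sigma_{k-1}<\lambda_k$, which forces $|\mu_{k-1}|\le8\sigma_{k-1}$. Starting from $\mu_n=0$, we obtain $|\mu_k|\le8\sigma_k$ for all $k\ge k_0$.

*Higher moments.* Let $2\le j\le p$, and suppose that the even moments of $X_I$ of order below $2j$ are bounded uniformly in the level. Raise (4) to the power $j$, expand, and apply (5). Odd moments vanish and $2ja\le\gamma$, so

$$
EX_I^{2j}\le2^{1-j}EX_{I'}^{2j}+C.
$$

Since $|X_I|\le2$ at level $k_0$, these moments are uniformly bounded too. Induction on $j$ and Jensen's inequality give $E|S_I-\mu_k|^{2p}\le\sigma_k^{2p}EX_I^{2p}\le C\sigma_k^{2p}$. The bound on $\mu_k$ finishes the case $k\ge k_0$. Below that level, $|S_I|\le\sigma_k$. ∎

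### A.5 Few Observations Are Clipped

Call an interval of level $k\ge1$ *large* if $|S_I|>\lambda_k/2$. When $k_0$ is large, no interval of level at most $k_0$ is large. Let $\pi(y)$ be the fraction of $\{1,\dots,N\}$ covered by large intervals.

**Lemma 4.** *For either sequence in Lemma 3, $E\pi(y)\le Ck_0^{-\gamma}$.*

*Proof.* Fix $m\in\{k_0,2k_0,\dots\}$ with $m<n$, and put $b=m^{-\gamma}$. Below, $W$ is an interval of levels contained in $[m/2,\min(2m,n)]$, and $\langle\cdot\rangle$ denotes the average over $t\in\{1,\dots,N\}$.

For $0<\tau\le1$, let $\mathcal E_k^\tau(t)$ be the event that a child of $I_k(t)$ has $|S|>\tau\lambda_{k-1}$. Define

$$
q_W^\tau(t)=\Pr\Big(\bigcup_{k\in W}\mathcal E_k^\tau(t)\Big).
$$

This quantity is monotone and subadditive in $W$. By Lemma 3 and Markov's inequality,

$$
q^\tau_{\{k\}}(t)\le C_\tau b. \tag{10}
$$

*Step 1: a large value requires large values on both sides of a cut.* Suppose that an interval of level $j$ has $|S|>\tau'\lambda_j$, where $\tau'\ge\tau$. Either both of its children have $|S|>(\tau/5)\lambda_{j-1}$, or one of them has

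$$
|S|>(\sqrt2-1/5)\tau'\lambda_{j-1}>1.2\,\tau'\lambda_{j-1}.
$$

No value exceeds its threshold, so the second case can be repeated only a bounded number of times. Hence, on $\mathcal E_k^\tau(t)$, the interval $I_k(t)$ contains an interval $I$ of some level $j\ge k-D_\tau$ whose children both have $|S|>(\tau/5)\lambda_{j-1}$. Here $D_\tau$ is a constant.

Choose a constant $i$ with $2^{-(i-1)/2}\le\tau/20$. By (3), both of the events

$$
\mathcal L_I=\{|S_{I'}^{(i)}|>0.15\,\tau\lambda_{j-1}\},\qquad
\mathcal R_I=\{|S_{I''}^{(i)}|>0.15\,\tau\lambda_{j-1}\}
$$

then occur. Also by (3), each of them implies $\mathcal E_j^{\tau/10}(t^*)$ for every $t^*\in I$.

Let $W^+$ be $W$ extended downward by $D_\tau$ levels. Let $\mathcal G(t)$ be the union of $\mathcal L_I\cap\mathcal R_I$ over all $I$ with level in $W^+$ and $t\in Z_i(I)$. The times $t$ at which $\bigcup_{k\in W}\mathcal E_k^\tau(t)$ occurs form a union of intervals $I_k(t)$. The maximal ones among these are disjoint, and each contains a zone, of relative length at least $2^{-D_\tau-i}$, on which $\mathcal G$ occurs. Thus $\langle q_W^\tau\rangle\le C_\tau\langle\Pr\mathcal G\rangle$.

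For fixed $t$, all zones in the definition of $\mathcal G(t)$ contain $I_{m/4}(t)$. The union of the events $\mathcal L_I$ depends on the data to its left, and the union of the events $\mathcal R_I$ on the data to its right. One application of mixing gives

$$
\langle q_W^\tau\rangle\le C_\tau\big\{b+\langle(q_{W^+}^{\tau/10})^2\rangle\big\}. \tag{11}
$$

*Step 2: a second-moment bound.* For uniform $t$, the digits recording whether $I_{k-1}(t)$ is the left or right child of $I_k(t)$ are independent. By stationarity, $q_W^\tau(t)$ depends only on the digits with $k\in W$.

Scan $W$ upward and divide it into consecutive pieces, closing a piece as soon as its value of $q^\tau$ exceeds $2\langle q_W^\tau\rangle$. By (10), every piece has value at most $2\langle q_W^\tau\rangle+C_\tau b$. Given the pieces already closed, the remaining digits are still independent and uniform. By monotonicity and Markov's inequality, another piece is closed with conditional probability at most $1/2$. The number of pieces therefore has a bounded second moment, and subadditivity yields

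$$
\langle(q_W^\tau)^2\rangle\le C_\tau\big(\langle q_W^\tau\rangle+b\big)^2. \tag{12}
$$

*Step 3: induction on the number of levels.* Put $\nu=\lceil b^{-1/2}\rceil$. Suppose that $\langle q_W^{\tau/10}\rangle\le Cb$ whenever $|W|\le\nu^{j-1}$. If $|W|\le\nu^j$, then $W^+$ splits into at most $\nu+D_\tau$ such pieces, so $\langle q_{W^+}^{\tau/10}\rangle\le C\sqrt b$. By (11) and (12), $\langle q_W^\tau\rangle\le Cb$ with a new constant.

The induction starts from (10) and reaches length $m$ in $\lceil2/\gamma\rceil$ steps. To end at $\tau=1/4$, it uses only finitely many values of $\tau$ and a bounded total downward extension. For large $k_0$, all levels used are therefore at least $m/2$, and every $i$ used is at most $m/4$. We conclude that $\langle q_W^{1/4}\rangle\le Cm^{-\gamma}$ for $W=(m,\min(2m,n)]$.

If $I_k(t)$ is large, then $\mathcal E_k^{1/4}(t)$ occurs. Summing over $m=k_0,2k_0,\dots$ proves the lemma. ∎

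### A.6 Proofs of Theorems 1 and 2 and Corollary 1

*Proof of Theorem 1.* The $JM$ retained blocks have a common law and are separated by at least $N$ observations. Berbee's (1979) coupling provides i.i.d. blocks with that law, each differing from its original with probability at most $\beta(N)$. Except with probability $4J\beta(N)$, fewer than $M/4$ blocks differ.

The Dvoretzky–Kiefer–Wolfowitz inequality states that $\Pr(\sup|\widehat F-F|>z)\le2e^{-2Mz^2}$ for $M$ i.i.d. variables (Massart, 1990). Apply it to the coupled blocks with $z=1/8$, for every $j$, $f$ and $\lambda$. Outside the exceptional events, $\widehat D_T\le1/8+1/8+1/4$. ∎

*Proof of Theorem 2.* Choose $f$ attaining the second bound in Lemma 1, and put $Y_t^i=f(B_i\varepsilon_t)$. Take $\theta_1,\theta_2$ and the thresholds $\lambda$ from Lemma 3. By Lemma 4, we may choose $k_0$ so that both sequences satisfy

$$
E\pi\le\eta:=\min\{\alpha/32,\ c_1/(8C_1)\}.
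$$

For any $y,y^*\in\mathbb R^N$, multiplying the difference quotients of the clipping functions along the tree gives

$$
S(y^*)-S(y)=\sum_t\omega_t(y_t^*-y_t),\qquad0\le\omega_t\le1. \tag{13}
$$

Here $\omega_t=1$ unless some interval containing $t$ is clipped for $y$ or for $y^*$.

*The centers are separated.* Apply (13) to $Y^1-\theta_1$ and $Y^2-\theta_2$, and take expectations. Every clipped interval is large, so

$$
E\sum_t\omega_t\{Y_t^2-Y_t^1-(\theta_2-\theta_1)\}=0,\qquad E\sum_t(1-\omega_t)\le2\eta N.
$$

Since $|Y_t^2-Y_t^1|\le C_1\Delta$, these relations give first $|\theta_2-\theta_1|\le C_1\Delta$ and then

$$
|E(Y_t^2-Y_t^1)-(\theta_2-\theta_1)|\le4\eta C_1\Delta.
$$

Therefore $|\theta_2-\theta_1|\ge c_1\Delta/2$.

*The block estimates are concentrated.* Let $y=Y^i-\theta_i$, $x=32/\sqrt\alpha$ and $\delta=x\sigma_n/N$. Take $n$ so large that $x<n^a/2$. Because $2^{-k}\lambda_k$ is nonincreasing, $2^k\delta<\lambda_k/2$ at every level. Every interval clipped for $y\pm\delta$ is then large for $y$, and (13) gives

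$$
S(y-\delta)\le S(y)-x\sigma_n\{1-\pi(y)\},\qquad S(y+\delta)\ge S(y)+x\sigma_n\{1-\pi(y)\}.
$$

Except with probability $2\eta+64/x^2\le\alpha/8$, we have $\pi(y)\le1/2$ and $|S(y)|\le x\sigma_n/4$. On that event, $S(y-\delta)<-1$ and $S(y+\delta)>1$.

In case (a), $\lambda^*:=\lambda$ belongs to $\Lambda_{\rm fix}$. In case (b), $1\le\lambda_k\le N^2$, so some $\lambda^*\in\Lambda_{\rm grid}$ is within $1/N$ of $\lambda$ in each coordinate. The recursion has $N-1$ clipping operations, so this replacement changes $S$ by at most $1$. In both cases,

$$
\Pr\{|\widehat\theta_{\lambda^*}(Y^i)-\theta_i|>\delta\}\le\alpha/8.
$$

*The test rejects.* We have $\sigma_n\le2^{k_0/2}\sqrt N\exp(\sum_kg_k)$. In case (b), choose $p$ so that $3a\le\epsilon$. By Lemma 3, the stated conditions on $\rho$ ensure $\delta\le c_1\Delta/10$.

On the $i$th window, $|f(u_t)-Y_t^i|\le C_1c_0\Delta=c_1\Delta/10$. By (2), each block estimate in that window lies within $c_1\Delta/5$ of $\theta_i$, except with probability $\alpha/8$. By Markov's inequality, with probability at least $1-\alpha$ this holds for more than three quarters of the blocks in each of the two windows. Their empirical distribution functions then differ by more than $1/2$ at $(\theta_1+\theta_2)/2$. ∎

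*Proof of Corollary 1.* The classes are nested, so we may assume $\gamma\le1/2$. We have $\log|\Lambda_{\rm grid}|=O(\log^2T)$, $N=T^{1-o(1)}$ and $J\beta(N)\to0$. Theorem 1 gives the first claim.

For the second, take $B_i=A_{\lceil Tr_i\rceil}$ and the windows containing these two times. Then $\Delta\asymp\zeta_T$, and $A_t$ varies by $o(\zeta_T)$ within each of the two windows. For every $\alpha$, Theorem 2(b) applies once $T$ is large, and the test does not depend on $\alpha$. ∎

### A.7 Proofs of Theorems 3 and 4

*Proof of Theorem 3.* For $0<\kappa\le1/4$, define

$$
a_j=\frac{\kappa}{j\{\log(ej)\}^{\gamma+1/2}},\qquad
h(z)=\exp\Big(\sum_{j\ge1}a_jz^j\Big),\qquad L_x=\exp\Big(\sum_{j\le x}a_j\Big).
$$

Then $L_T$ has the stated growth. Split $\sum_ja_j\cos j\omega$ at $j=1/|\omega|$. Use $1-\cos z\le z^2/2$ on the first part and Abel summation on the second. This gives

$$
\mathfrak f(\omega):=|h(e^{i\omega})|^2\asymp L_{1/|\omega|}^2,\qquad0<|\omega|\le\pi, \tag{14}
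$$

with absolute constants. In particular, $c\le\mathfrak f(\omega)\le C|\omega|^{-1/2}$, and $h$ is an outer function in the Hardy space $H^2$.

Let $G_t$ be a centered stationary Gaussian sequence with spectral measure $\mathfrak f(\omega)\,d\omega/2\pi$. Put $\varepsilon_t=e^{G_t}\xi_t$, where the $\xi_t$ are i.i.d. $\mathcal N(0,I_d)$ and independent of $G$. This is a martingale difference sequence with all moments finite. The variance of $G_t$ is bounded by an absolute constant, so Assumption 2 holds for $K\ge K_0(d)$. The mixing coefficients of $\varepsilon$ are at most those of $G$.

*The mixing rate.* Let $\phi=h/\bar h=\exp(2i\sum_ja_j\sin j\omega)$. Under the isometry $G_t\mapsto z^th(z)$, the past up to time $0$ has orthonormal basis $(\phi z^{-j})_{j\ge0}$. The future from time $\ell$ has orthonormal basis $(z^{\ell+j})_{j\ge0}$. The sum of the squared inner products between these bases is at most

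$$
H_\ell:=\sum_{j\ge\ell}j|\widehat\phi(j)|^2 .
$$

For $j\ge\ell$, we have $\int_0^{1/\ell}|e^{ijs}-1|^2s^{-2}\,ds\ge cj$. Parseval's identity and $|e^{ix}-e^{iy}|\le|x-y|$ therefore give

$$
H_\ell\le C\int_0^{1/\ell}\frac{\|\phi(\cdot+s)-\phi\|_{L^2}^2}{s^2}\,ds
\le C\sum_{j\ge1}a_j^2\min(j,j^2/\ell)\le C_\gamma\kappa^2\{\log(e\ell)\}^{-2\gamma}.
$$

Choose $\kappa$ so that $C_\gamma\kappa^2\le1/2$. For any finite parts of the past and future, the canonical correlations $r_j$ satisfy $\sum_jr_j^2\le H_\ell\le1/2$. Their mutual information is thus $-\frac12\sum_j\log(1-r_j^2)\le H_\ell$. Pinsker's inequality and passage to the limit give $\beta(\ell)\le\sqrt{H_\ell/2}$. Assumption 1 follows.

*The distance between the hypotheses.* The alternative adds $\delta_t=\zeta\Pi(t/T)$ to $G_t$ for $1\le t\le T$. Put $\widehat\delta(\omega)=\sum_{t=1}^T\delta_te^{it\omega}$. Summation by parts gives $|\widehat\delta(\omega)|\le C_\Pi|\zeta|\min(T,1/|\omega|)$.

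Let $\Gamma$ be the covariance matrix of $(G_1,\dots,G_T)$. By Parseval's identity and the Cauchy–Schwarz inequality,

$$
\delta^\top\Gamma^{-1}\delta=\sup_{v\ne0}\frac{(v^\top\delta)^2}{v^\top\Gamma v}
\le\int_{-\pi}^{\pi}\frac{|\widehat\delta(\omega)|^2}{\mathfrak f(\omega)}\frac{d\omega}{2\pi}
\le C_\Pi\frac{\zeta^2T}{L_T^2}.
$$

The last step uses (14), together with $L_{1/|\omega|}\ge L_T$ for $|\omega|\le1/T$ and $L_T\le C(T|\omega|)^\kappa L_{1/|\omega|}$ otherwise. The left side is twice the Kullback–Leibler divergence between the two Gaussian laws. Pinsker's inequality and data processing complete the proof. ∎

*Proof of Theorem 4.* For the upper bounds, apply Theorem 2 with error probability $\alpha/3$, and choose $M$ so that the first term in Theorem 1 is at most $\alpha/3$. The second term tends to zero. We can take $N\asymp T$ for $\Lambda_{\rm fix}$ and $N\asymp T/\log^2T$ for $\Lambda_{\rm grid}$. Hence $\rho_T^*\le CT^{-1/2}$ if $\gamma>1/2$. Otherwise, for every $\epsilon>0$,

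$$
\log(\sqrt T\rho_T^*)\le C_\epsilon(\log T)^{1/2-\gamma+\epsilon}.
$$

For the lower bounds, apply Theorem 3 with $\Pi(r)=\mathbb I\{r\le1/J\}$ and $\zeta=cL_T/\sqrt T$. For large $T$, this path belongs to $\mathbb H_A(\zeta)$. For small $c$, the total variation distance is below $1-\alpha$, so the error probabilities of every test sum to more than $\alpha$. Thus $\rho_T^*\ge cL_T/\sqrt T$ when $\gamma\le1/2$. When $\gamma>1/2$, the same construction with $\kappa=0$ has i.i.d. innovations and $L_T=1$, which gives $\rho_T^*\ge c/\sqrt T$. ∎

## References

Aue, A., S. Hörmann, L. Horváth, and M. Reimherr (2009). Break detection in the covariance structure of multivariate time series models. *Annals of Statistics* 37, 4046–4087.

Berbee, H. C. P. (1979). *Random Walks with Stationary Increments and Renewal Theory*. Mathematical Centre Tracts 112.

Bradley, R. C. (2007). *Introduction to Strong Mixing Conditions*. Kendrick Press.

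Deb, N. and D. Mukherjee (2024). Trade-off between dependence and complexity for nonparametric learning: an empirical process approach. arXiv:2401.08978.

Dehling, H., R. Fried, and M. Wendler (2015). A robust method for shift detection in time series. arXiv:1506.03345.

Huber, P. J. (1964). Robust estimation of a location parameter. *Annals of Mathematical Statistics* 35, 73–101.

Ibragimov, I. A. (1975). A note on the central limit theorem for dependent random variables. *Theory of Probability and Its Applications* 20, 135–141.

Ibragimov, I. A. and Y. A. Rozanov (1978). *Gaussian Random Processes*. Springer.

Ibragimov, I. A. and V. N. Solev (1969). On a condition of regularity of the Gaussian stationary sequence. *Zapiski Nauchnykh Seminarov LOMI* 12, 113–125.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability* 18, 1269–1283.

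Mikosch, T. and C. Stărică (2004). Nonstationarities in financial time series, the long-range dependence, and the IGARCH effects. *Review of Economics and Statistics* 86, 378–390.

Rousseeuw, P. J. and G. W. Bassett (1990). The remedian: a robust averaging method for large data sets. *Journal of the American Statistical Association* 85, 97–104.

Vogel, D. and M. Wendler (2015). Studentized U-quantile processes under dependence with applications to change-point analysis. arXiv:1503.04161.

Wiesel, A. (2012). Geodesic convexity and covariance estimation. *IEEE Transactions on Signal Processing* 60, 6182–6189.

Wu, J., R. Wu, Z. Xiao, and M. Zhang (2026). Robust nonparametric testing for structural changes in multivariate volatility via multiple quantiles. arXiv:2608.25310.
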